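# The Price of Diversity in Batch Active Learning with a Partition Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch active learners often enforce diversity by clustering the pool once and taking at most one image per cluster in each batch. Zhu, Zhang, Liu and Metaxas use this constraint for histopathological images and leave better clusterings to future work. We determine how much the constraint can cost even when the clustering is the best possible. Our setting is noise-free identification of a uniformly random target among finitely many hyperplanes in $\mathbb R^d$, with batch size $k$ and $q\ge k$ clusters. In the worst case, the best clustering multiplies the optimal expected number of batches by $\lambda\pm O(1)$, where $\lambda$ is the least positive integer with $(\lambda+1)!\,(q/k)^\lambda\ge\min(d,k)$. The lower bound needs no complexity assumption. The upper bound is attained by random clusters, and in fixed dimension it is bounded independently of $k$. In contrast, clusters with disjoint convex hulls, such as K-means cells, can lose a factor arbitrarily close to $k$ in dimension three.

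## 1 Introduction

Pathologists are most conveniently asked for labels in batches, and a batch of nearly identical images wastes their time. Zhu et al. [18] address this with a partition matroid constraint. They divide the pool into $q$ clusters by K-means, using patient and texture information, and allow each batch at most one image per cluster. For their greedy algorithm BGAL-PMC they state an approximation factor logarithmic in the number of hypotheses.

An approximation guarantee for the constrained problem leaves two questions open: 1) The learner imposes the constraint on itself, so how much does the *optimal* cost rise when it does so? 2) How much of that loss can a better clustering recover? The answers limit every algorithm built on this constraint, whatever rule selects its batches.

We answer both questions in the worst case, for noise-free identification under a uniform prior on a finite set of hyperplanes. Put $D=\min(d,k)$. We construct instances on which every partition loses a factor $\lambda-O(1)$, with $\lambda$ as in the abstract. We then show that a random partition loses at most $\lambda+O(1)$ in expectation on every instance. For $q=O(k)$ and $D\to\infty$, this factor is $(1+o(1))\ln D/\ln\ln D$. It tends to one when $q$ is much larger than $kD$. Finally, we give a three-dimensional example on which every partition with disjoint convex hulls loses nearly the largest possible factor, $k$.

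**Related Work in Active Learning and Hashing.** BGAL-PMC builds on the batch greedy algorithm of Chen and Krause [3] and on adaptive submodular maximization under matroid constraints [8]. For $k=1$ and a uniform prior, Li et al. [14] analyze greedy selection tightly. These works compare strategies that obey the same constraint. Citovsky et al. [4] also sample across clusters computed once, and prove label savings for a related sampler under specific distributions. Gentile et al. [7] obtain statistical rates by balancing informativeness and diversity. We borrow the term "price of diversity" from work such as [2] on committee elections.

We know of no earlier bound on the price studied here. The closest results concern parallel memory, where each module serves one request per step. Hashing images to $q=k$ clusters and waiting for all labels of each batch gives a slowdown of order $\log k/\log\log k$ [9,16]. Faster simulations [12] let an item reside in several modules, which a partition does not allow. Our upper bound replaces $k$ by $\min(d,k)$. It combines value prediction with rollback [15], the one-inclusion predictor [10], and a queueing estimate in the style of Kingman [13]. Our lower bounds use pointer chasing [17], the moment curve [6], and Dasgupta's observation that points in convex position can force exhaustive search [5].

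## 2 Approach

### 2.1 Problem Definition

An instance consists of a finite pool $\mathcal U\subset\mathbb R^d$ and a finite set $\mathcal H$ of at least two classifiers $h(x)=\operatorname{sgn}(w^\top x)$, pairwise distinct on $\mathcal U$. The target is uniform on $\mathcal H$. A strategy adaptively requests the labels of batches of at most $k$ images. Its cost is the number of batches until only one hypothesis is consistent with the labels. Let $\mathrm{OPT}$ be the least expected cost.

A partition $\mathcal P$ of $\mathcal U$ into at most $q$ clusters is fixed before any label is seen. As in [18], we assume $q\ge k$. Let $\mathrm{OPT}_{\mathcal P}$ be the least expected cost when each batch contains at most one image per cluster. Both optima are attained by deterministic strategies, and $\mathrm{OPT}\le\mathrm{OPT}_{\mathcal P}\le k\,\mathrm{OPT}$. The *price of diversity* is

$$\rho(d,k,q)=\sup_{\mathcal U,\mathcal H}\ \min_{\mathcal P}\ \frac{\mathrm{OPT}_{\mathcal P}}{\mathrm{OPT}}. \tag{1}$$

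The partition may therefore depend on the whole instance, at unlimited computational cost.

We write $\log$ for the base-2 logarithm, $x_+=\max(x,0)$, and

$$D=\min(d,k),\qquad \mu=\frac kq,\qquad \beta_L=\frac{D\mu^L}{(L+1)!},\qquad \Lambda=\frac{\log k}{\log(2k/D)}. \tag{2}$$

Thus $\lambda$ is the least integer $L\ge1$ with $\beta_L\le1$. For $D\ge2$ we have $1\le\Lambda\le\log D$.

Informally, $L$ constrained batches cover all but about a fraction $\mu^L/(L+1)!$ of a randomly clustered batch. About $D$ labels of the batch may be unpredictable from the rest, and $\beta_L$ estimates how many of these are missed.

### 2.2 A Lower Bound for Every Partition

Our hard pool consists of layers. The labels of $k$ particular images in one layer determine which $k$ images matter in the next, so an unconstrained learner passes one layer per batch. There are so many possible $k$-sets that any partition overcrowds almost all of them. When $\beta_L$ is large, the labels still missing after $L$ batches leave too many candidates for the next set to be guessed.

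**Theorem 1.** *There is an absolute constant $C$ such that, for all integers $d\ge2$, $q\ge k\ge2$ and $L\ge1$,*

$$\rho(d,k,q)\ \ge\ (L+1)\left(1-C\sqrt{\Lambda/\beta_L}\right).$$

### 2.3 Speculative Simulation on Random Clusters

To match Theorem 1, we simulate an optimal unconstrained strategy without waiting for its crowded clusters. Represent that strategy as a tree with a nonempty batch $\mathcal B_v$ at each internal node $v$. We may assume that no image is repeated along a path. We add dummy leaves so that every labeling of $\mathcal B_v$ selects a child.

Assign each image independently and uniformly to one of $q$ clusters, and draw an independent uniformly random order of $\mathcal U$. The $\ell$-th *slice* of a batch $\mathcal B$ contains the $\ell$-th image of $\mathcal B$ in each cluster, where that image exists. Every slice is a feasible batch. Let $L(\mathcal B)$ be the least $\ell\ge L$ such that the first $\ell$ slices contain at least half of $\mathcal B$.

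The remaining labels are predicted by the following result of Haussler, Littlestone and Warmuth [10].

**One-Inclusion Prediction.** *If $\mathcal H$ has VC dimension at most $D$ on a finite set $\mathcal B$, there is a prediction rule with this property: for every $h\in\mathcal H$ and $T\subseteq\mathcal B$, at most $D$ images $x\in T$ are mispredicted from the labels that $h$ gives to $T\setminus\{x\}$.*

Predicted images wait in first-in first-out queues to be checked. We group the clusters into $k$ *lanes* of at most $2q/k$ clusters each, with one queue per lane. The fronts of the queues then form a feasible batch.

---

**Algorithm 1.** Speculative simulation

**Input:** a strategy tree, the clusters and the order, and integers $L\ge1$, $g\ge2$.

Start at the root with empty queues. In round $t=1,2,\dots$:

- **If** $g$ divides $t$ (a *check round*):
  1. Remove and query the front image of each nonempty queue. Replace its predicted label by the true one.
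  2. If a prediction was wrong, let $v$ be the shallowest node where this happened. Discard all work and queue entries of nodes below $v$. Move to the child of $v$ selected by its updated labels.
- **Else if** the current node $v$ is not a leaf:
  1. Query the next slice of $\mathcal B_v$.
  2. If this was slice $L(\mathcal B_v)$, predict the rest of $\mathcal B_v$ from these slices alone. Append the predicted images to their queues and move to the selected child.
- **Else** query nothing.

Stop when only one hypothesis is consistent with the true labels received.

---

**Theorem 2.** *Let $q\ge k$ and $L\ge1$ satisfy $\beta_L\le1/16$. On every instance, Algorithm 1 with an optimal tree, random clusters and $g=\lfloor\beta_L^{-1/2}\rfloor$ has expected cost at most*

$$L\left(1+60\sqrt{\beta_L}\right)\mathrm{OPT}.$$

*The same holds for any finite class of VC dimension at most $d$ under the uniform prior.*

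**Corollary 1.** *For all $d\ge1$ and $q\ge k\ge1$, the difference $|\rho(d,k,q)-\lambda|$ is bounded by an absolute constant.*

All proofs are in the supplemental material below.

## 3 Examples

**Settings:** We compare arbitrary partitions with *convex* ones, whose clusters have pairwise disjoint convex hulls. K-means on the feature vectors, with ties broken by cluster index, gives a convex partition.

**Results:** Convex partitions can remove almost the whole benefit of batching.

**Theorem 3.** *For all $q\ge k\ge1$ and $0<\delta<1$, there is an instance in $\mathbb R^3$ with $|\mathcal H|=O(kq^4/\delta^3)$ on which every convex partition $\mathcal P$ into at most $q$ clusters satisfies $\mathrm{OPT}_{\mathcal P}\ge(1-\delta)k\,\mathrm{OPT}$.*

On the same instance, random clusters lose only a constant factor by Theorem 2. Taking $q=k$ and $\delta=1/2$ in Theorem 3 gives a loss of $\Omega(|\mathcal H|^{1/5})$. A logarithmic guarantee for BGAL-PMC with convex clusters therefore cannot hold against the unconstrained optimum.

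**Table 1.** Worst-case price of the best partition as $D\to\infty$. Here $\alpha>0$ is fixed and $1/\alpha$ is not an integer.

| Number of clusters | Arbitrary partitions | Convex partitions |
|---|---|---|
| $k\le q=O(k)$ | $(1+o(1))\ln D/\ln\ln D$ | $k$ |
| $q=kD^{\alpha+o(1)}$ | $\lceil1/\alpha\rceil+o(1)$ | $k$ |
| $q/(kD)\to\infty$ | $1+o(1)$ | $k$ |

The last column of Table 1 is Theorem 3. In the middle column, the first row follows from Corollary 1 and Stirling's formula. In the second row $\beta_L=D^{1-\alpha L+o(1)}$ for fixed $L$. Apply Theorem 2 with $L=\lceil1/\alpha\rceil$ and, if this exceeds one, Theorem 1 with $L=\lceil1/\alpha\rceil-1$. The third row is Theorem 2 with $\beta_1=kD/(2q)$.

The threshold $kD$ is sharp when $k\ge D^{1+c}$ for a fixed $c>0$. In that range $\Lambda=O(1)$, so $q=o(kD)$ gives $\rho\ge2-o(1)$ by Theorem 1.

## 4 Conclusion

For noise-free identification of hyperplanes under a uniform prior, we determined the worst-case price of the one-per-cluster constraint up to an additive constant. No way of building the clusters improves this worst-case price over random assignment by more than an additive constant, while convex clusters can be far worse. Our constants are not optimized and give no useful numbers at the batch size $k=5$ of [18]. The results also do not contradict the finding there that the constraint helps a greedy learner on real images. Label noise and nonuniform priors remain to be studied.

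## Supplemental Material

In Sections A and B, put $\varepsilon=\mu^L/(L+1)!$ and $\beta=\beta_L=D\varepsilon$.

### A Proof of Theorem 1

Let $\gamma=\beta/\Lambda$. By enlarging $C$, we may assume that $\gamma$ exceeds a sufficiently large absolute constant. Then $1\le\gamma\le\beta\le D\le k$. From $\beta\ge1$ we get $(L+1)!\le k$ and $\mu\ge1/D$, so

$$L\le\log k,\qquad L(L+1)\le k,\qquad q\le k^2 .$$

Set

$$s=\lfloor\sqrt\gamma\rfloor,\qquad r=\lfloor D/(3s)\rfloor,\qquad m=k^4,\qquad z=\lceil k\varepsilon/12\rceil .$$

The bound $r\ge D/(6s)$ and the definition of $\Lambda$ give

$$\varepsilon r\ge\sqrt\gamma\,\Lambda/6,\qquad (2k/D)^{8\Lambda}=k^8. \tag{3}$$

Let $\mathcal S$ be the family of $r$-subsets of $[k]$. By (3), $|\mathcal S|\ge(k/r)^r\ge(2k/D)^r\ge k^8$. A *face* is a family $\{S\in\mathcal S:S\cap I=I'\}$ with $I'\subseteq I\subseteq[k]$. There are at most $3^k$ faces, and $\mathcal S$ is one of them.

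For a map $A:[k]\to[m]$ and a coloring $\chi:[m]\to[q]$, let $N_c$ count the indices $a$ with $\chi(A(a))=c$. The *excess* of $A$ under $\chi$ is $Z=\sum_c(N_c-L)_+$.

**Lemma 1.** *There are injections $A_S:[k]\to[m]$, for $S\in\mathcal S$, such that:*

*(i) under every coloring, at most a fraction $100/\gamma$ of them have excess less than $z$;*

*(ii) for every face $F$ with $|F|\ge k^8$ and every $x\in[m]$, at most a fraction $2/k^3$ of the $S\in F$ have $x$ in the range of $A_S$.*

*Proof.* Fix a coloring, with color proportions $p_c$, and first let $A$ be a uniformly random map. The function $\psi(p)=\mathbb E(\mathrm{Bin}(k,p)-L)_+$ is convex, because $\psi''$ is $k(k-1)$ times an average of nonnegative second differences. Hence

$$\mathbb EZ=\sum_c\psi(p_c)\ge q\,\psi(1/q)\ge\binom{k}{L+1}q^{-L}\Big(1-\frac1q\Big)^{k-L-1}\ge\frac{k\varepsilon}{e}\Big(1-\frac{L(L+1)}{2k}\Big)\ge\frac{k\varepsilon}6 .$$

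Let $Z_a$ be the excess with index $a$ omitted. Then

$$\sum_a(Z-Z_a)^2=\sum_{c:\,N_c>L}N_c\le(L+1)Z.$$

The Efron–Stein inequality $\operatorname{Var}Z\le\sum_a\mathbb E(Z-Z_a)^2$ [1, Theorem 3.1] gives $\operatorname{Var}Z\le(L+1)\mathbb EZ$. Since $Z$ is an integer, $Z<z$ implies $Z<\mathbb EZ/2$. By Chebyshev's inequality,

$$\Pr[Z<z]\le\frac{24(L+1)}{k\varepsilon}\le\frac{48}{\gamma}\cdot\frac Dk\log\frac{2k}D\le\frac{96}\gamma .$$

Conditioning on injectivity changes this probability by at most $k^2/m\le1/k$.

Now draw the injections $A_S$ independently and uniformly. By Hoeffding's inequality [11], the fraction in (i) exceeds $96/\gamma+2/k\le100/\gamma$ with probability at most $e^{-2k^6}$. There are at most $k^{2k^4}$ colorings. The fraction in (ii) has mean $k^{-3}$ and exceeds $2k^{-3}$ with probability at most $e^{-2k^2}$. There are at most $3^kk^4$ pairs $(F,x)$. Since $k$ is large, the total failure probability is less than one. ∎

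**The instance.** The pool is $[s]\times[m]$, and $\{i\}\times[m]$ is layer $i$. Fix $S_0\in\mathcal S$. Each sequence $(S_1,\dots,S_s)\in\mathcal S^s$ defines a hypothesis with positive set

$$\{(i,A_{S_{i-1}}(a)):i\in[s],\ a\in S_i\}.$$

Once $S_{i-1}$ is known, one batch reveals $S_i$. So the hypotheses are distinct and $\mathrm{OPT}\le s$.

To realize them by hyperplanes, number the images and place image $t$ at $(1,t,\dots,t^{d-1})$. For a positive set $T$, the polynomial $\frac12-\prod_{p\in T}(t-p)^2$ is positive at an integer $t$ exactly when $t\in T$. Its degree is $2sr\le2D/3\le d-1$, so its coefficients give the required $w$.

**A reference run.** Fix any partition and a deterministic strategy that obeys it. Let the strategy issue empty batches after it finishes or receives impossible answers. Divide its first $(s-2)(L+1)$ batches into epochs $i=2,\dots,s-1$ of $L+1$ batches each.

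In the *reference run*, epoch $i$ receives true answers in layers up to $i$ and negative answers in all later layers. Call epoch $i$ *lucky* if it queries some $(j,x)$ with $j>i$ and $x$ in the range of $A_{S_{j-1}}$.

If no epoch is lucky, all answers are true, so the reference run is the real run. Neither the reference run nor luckiness depends on $S_s$. In that case, changing $S_s$ gives another hypothesis with the same real transcript, and the cost exceeds $(s-2)(L+1)$.

**Lucky epochs are rare.** Fix $i$ and condition on $S_1,\dots,S_{i-1}$, which determine the run before epoch $i$. Color layer $i$ by the partition. By Lemma 1(i), except with probability $100/\gamma$, the injection $A_{S_{i-1}}$ has excess at least $z$. Assume that it does.

The first $L$ batches of the epoch contain at most $L$ images per cluster. They therefore adaptively inspect at most $k-z$ coordinates of the indicator vector of $S_i$. For the analysis, inspect further coordinates in increasing order until exactly $z$ remain. The inspected values determine all queries of the epoch, including its last batch.

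Given these values, $S_i$ is uniform on a face of size $\binom zJ$, where $J$ is the number of its uninspected elements. At each step the uninspected coordinates are exchangeable. Thus $J$ is hypergeometric, with mean

$$\nu=zr/k\ge\varepsilon r/12\ge\sqrt\gamma\,\Lambda/72.$$

The Chernoff bound holds for sampling without replacement [11], so $\Pr[|J-\nu|>\nu/2]\le2e^{-\nu/12}\le1/\gamma$. Outside this event, (3) gives

$$\binom zJ\ge\Big(\frac zJ\Big)^J\ge\Big(\frac{2k}{3r}\Big)^{\nu/2}\ge\Big(\frac{2k}D\Big)^{8\Lambda}=k^8 .$$

Now apply Lemma 1(ii). For queries in layer $i+1$, use the face just described. For queries in a layer $j>i+1$, use the face $\mathcal S$, since $S_{j-1}$ is still uniform. Each query makes the epoch lucky with probability at most $2/k^3$, and there are at most $k(L+1)\le k^2$ queries.

The epoch is therefore lucky with probability at most $101/\gamma+2/k\le103/\gamma$. A union bound over the epochs gives, for every partition,

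$$\frac{\mathrm{OPT}_{\mathcal P}}{\mathrm{OPT}}\ge(L+1)\Big(1-\frac2s\Big)\Big(1-\frac{103}{\sqrt\gamma}\Big)\ge(L+1)\Big(1-\frac{107}{\sqrt\gamma}\Big).\qquad∎$$

### B Proof of Theorem 2

Hyperplanes through the origin of $\mathbb R^d$ have VC dimension $d$. So $\mathcal H$ has VC dimension at most $D$ on each batch, and we use no other property of hyperplanes. The choice of $g$ gives

$$g\ge4,\qquad g\varepsilon\le g\beta\le\sqrt\beta\le\tfrac14,\qquad \frac g{g-1}\le\min\Big(\frac43,\ 1+2\sqrt\beta\Big). \tag{4}$$

For the analysis, let the algorithm run forever, and count empty rounds as batches.

Fix a target $h$. Its *true path* in the tree has internal nodes $u_1,\dots,u_R$ and leaf $u_{R+1}$. The corresponding batches $\mathcal B_1,\dots,\mathcal B_R$ are disjoint and do not depend on the random clusters or order. Put $b_i=|\mathcal B_i|$ and $L_i=L(\mathcal B_i)$.

The algorithm enters $u_i$ only when all labels in use above $u_i$ are correct, so its work at $u_i$ is never discarded. Let $f_i$ be the round in which it queries slice $L_i$ of $\mathcal B_i$. It enters $u_{i+1}$ at the end of round $f_i+W_i$. Here $W_i$ is the wait until the last wrong prediction of $u_i$ is checked, and $W_i=0$ if there is none.

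Put $W=\sum_iW_i$ and $\tau=f_R+W_R$. At most $W$ rounds end with the current node off the true path. Every round up to $\tau$ is a check round, a slice round on the true path, or part of a wait. Hence

$$\tau\le\tau/g+\sum_iL_i+W. \tag{5}$$

**Step 1: crowded clusters.** Let $N_c$ be the number of images of $\mathcal B_i$ in cluster $c$. For integers $\ell\ge1$ and $N\ge0$,

$$(N-\ell)_+\le\binom N{\ell+1},\qquad (N-\ell)_+^2\le2\binom N{\ell+1},$$

because $\binom{\ell+j}{\ell+1}\ge j(j+1)/2$ for $j\ge1$. Counting $(\ell+1)$-subsets of $\mathcal B_i$ gives

$$\mathbb E\binom{N_c}{\ell+1}\le\frac{b_i}q\cdot\frac{\mu^\ell}{(\ell+1)!}.$$

Counting disjoint pairs of subsets bounds $\mathbb E\big[\binom{N_c}{\ell+1}\binom{N_{c'}}{\ell+1}\big]$, for $c\ne c'$, by the square of the right side.

For $\ell\ge L$, the event $L_i>\ell$ means that more than $b_i/2$ images lie beyond slice $\ell$. Markov's inequality gives

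$$\mathbb EL_i\le L+2\sum_{\ell\ge L}\frac{\mu^\ell}{(\ell+1)!}\le L+3\varepsilon. \tag{6}$$

Let $X_{i,a}$ be the sum of $(N_c-L)_+$ over the clusters of lane $a$. Node $u_i$ appends at most $X_{i,a}$ images to that lane. With $\eta_i=2\varepsilon b_i/k\le2\varepsilon\le1$, the same estimates give

$$\mathbb EX_{i,a}\le\eta_i,\qquad \mathbb EX_{i,a}^2\le2\eta_i+\eta_i^2\le3\eta_i. \tag{7}$$

**Step 2: queue lengths.** Define $Q_{0,a}=0$ and $Q_{i,a}=(Q_{i-1,a}+X_{i,a}-1/g)_+$. We claim that queue $a$ holds at most $Q_{i-1,a}+1$ images just before $u_i$ appends to it.

Whenever a true-path node is about to append, all off-path entries are gone. In particular, true-path entries always stand ahead of off-path ones. Suppose the queue is nonempty just before $u_i$ appends. Let $j<i$ be the last index for which it was empty just before $u_j$ appended.

The queue cannot run out of true-path entries between $f_j$ and $f_i$, since it would then be empty just before the next true-path node appended. So each check round in this interval removes a true-path entry. There are at least $(i-j)/g-1$ such rounds. The queue length is therefore at most

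$$\sum_{l=j}^{i-1}(X_{l,a}-1/g)+1\le Q_{i-1,a}+1,$$

which proves the claim.

The batches are disjoint, so $X_{i,a}$ is independent of $Q_{i-1,a}$. By (4) and (7), $\mathbb EX_{i,a}\le1/(2g)$. Squaring the recursion gives

$$\mathbb EQ_{i,a}^2\le\mathbb EQ_{i-1,a}^2-\frac1g\,\mathbb EQ_{i-1,a}+6\varepsilon+\frac1{g^2}.$$

Summing over $i$ yields

$$\sum_{i=1}^R\mathbb EQ_{i-1,a}\le R(6g\varepsilon+1/g)\le2R. \tag{8}$$

**Step 3: wrong predictions.** An image that $u_i$ appends to lane $a$ is checked within $g(Q_{i-1,a}+1+X_{i,a})$ rounds. So $W_i$ is at most the sum of these bounds over the mispredicted images.

Condition on the cluster assignments in $\mathcal B_1,\dots,\mathcal B_{i-1}$ and on the counts $N_c$ for $\mathcal B_i$. This fixes $L_i$ and all the waiting bounds. By symmetry, the images of $\mathcal B_i$ occupy the positions (cluster, slice) through a uniformly random bijection.

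Fix a position beyond slice $L_i$. Let $T$ consist of its image and the images of the first $L_i$ slices. Given $T$, the image in that position is uniform on $T$. One-inclusion prediction therefore errs on it with probability at most $D/|T|\le2D/b_i$. Using (7) and independence,

$$\mathbb EW_i\le\frac{2Dg}{b_i}\sum_{a=1}^k\mathbb E\big[X_{i,a}(Q_{i-1,a}+1+X_{i,a})\big]\le\frac{4g\beta}k\sum_{a=1}^k\big(\mathbb EQ_{i-1,a}+4\big).$$

By (8), $\mathbb EW\le24g\beta R\le24\sqrt\beta\,R$. Combining this with (4), (5) and (6) gives

$$\mathbb E[\tau+W]\le R\big(L+2L\sqrt\beta+4\varepsilon+56\sqrt\beta\big)\le RL\big(1+60\sqrt\beta\big). \tag{9}$$

**Step 4: from a correct guess to identification.** Reaching the right leaf does not yet rule out all other hypotheses. This step closes that gap using the uniform prior.

Fix the clusters, the order and a time $t$. The current node is then a function of the transcript. Suppose $t\ge\tau(h)$ but $h$ is not identified after $t$ rounds. Choose $h'\ne h$ with the same transcript. Under target $h'$, the algorithm stands at the leaf of $h$, which is off the true path of $h'$. That leaf determines $h$, so distinct $h$ receive distinct $h'$.

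Thus the number of targets unidentified at time $t$ is at most the number with $\tau>t$ plus the number that are off their true path at time $t$. Summing over $t\ge0$,

$$\sum_h\mathrm{cost}(h)\le\sum_h\big(\tau(h)+W(h)\big).$$

Divide by $|\mathcal H|$, take expectations and apply (9). The average of $R$ over targets is $\mathrm{OPT}$, which proves the theorem. ∎

### C Proof of Corollary 1

Some choice of clusters and order does at least as well as the expectation, so Theorem 2 bounds $\rho$. For $L=\lambda+3$,

$$\beta_L\le\frac1{(\lambda+2)(\lambda+3)(\lambda+4)}\le\frac1{L^2}\le\frac1{16}.$$

Hence $\rho\le\lambda+63$.

For the lower bound we may assume $\lambda\ge6$, since $\rho\ge1$. Then $D\ge2$. Put $u=\lambda/\mu\ge\lambda$. From $\beta_{\lambda-1}>1$ we get

$$\beta_{\lambda-5}>\lambda(\lambda-1)(\lambda-2)(\lambda-3)/\mu^4\ge u^4/8.$$

From $\beta_\lambda\le1$ we get $D\le(2u)^\lambda$, so $\Lambda\le\log D\le2u^2$. Theorem 1 with $L=\lambda-5$ now gives $\rho\ge(\lambda-4)(1-4C/u)\ge\lambda-4-4C$. ∎

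### D Proof of Theorem 3

Let $G=\lceil2q^2/\delta\rceil$ and $M=\lceil10kG/\delta\rceil$, and divide $[GM]$ into $G$ consecutive blocks of length $M$. The pool contains the images $p_b=(1,b,b^2)$ for $b\in[GM]$ and the markers $(1,0,-(jM)^2)$ for $j\in[G]$.

For $a\in[GM]$, let $h_a$ have weight vector $(\frac12-a^2,\,2a,\,-1)$. Then $p_b$ is positive exactly when $b=a$, and marker $j$ is positive exactly when $a\le jM$. There are $GM=O(kq^4/\delta^3)$ hypotheses.

An unconstrained strategy finds the block of the target from the markers and then scans that block $k$ images at a time. Hence

$$\mathrm{OPT}\le G+\frac M{2k}+1\le\Big(1+\frac{2\delta}5\Big)\frac M{2k}.$$

In a convex partition, any two clusters are strictly separated by an affine function. On the curve $(1,b,b^2)$ this function is a polynomial of degree at most two. So at most two consecutive pairs $p_b,p_{b+1}$ are split between these two clusters. It follows that all but at most $q^2\le\delta G/2$ blocks lie inside a single cluster.

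Consider such a block. Its $M$ hypotheses agree on all images outside it, and each batch contains at most one image inside it. After $i\le M-2$ batches, at most $i$ of these hypotheses have been identified. Their average cost is therefore at least $\frac1M\sum_{i=0}^{M-2}(M-i)\ge M/2$. Consequently

$$\mathrm{OPT}_{\mathcal P}\ge(1-\delta/2)\,M/2\ge(1-\delta)\,k\,\mathrm{OPT}.\qquad∎$$
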